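# The Pathwidth of Kripke Structures is Uncomputable up to LTL Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the graph of a finite Kripke structure can be simplified without changing the LTL formulas it satisfies. For every non-empty set of temporal operators and every sufficiently large fixed $k$, it is undecidable whether pathwidth at most $k$ can be reached. No algorithm approximates the least pathwidth within a factor below two. Both results also hold for nondeterministic finite automata under language equivalence. In contrast, treewidth two can always be reached, and the least branching degree is computable if the next operator is available.

## I. Introduction

A structural parameter measures one presentation of an input. When several presentations have the same meaning, one would like to find the presentation with the smallest parameter. For the treewidth of conjunctive queries this can be done algorithmically [7].

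Lück and Meier [13] parameterised LTL model checking by three measures of the Kripke structure: treewidth, pathwidth and branching degree. They showed that model checking stays intractable for every non-empty set of temporal operators, even if all three are bounded. LTL, however, sees only the label sequences along runs, and very different graphs can produce the same sequences. This raises a question about the parameters themselves:

*How small can these three parameters be made by passing to a structure that satisfies the same formulas, and can the minimum be computed?*

The answers differ. Classical techniques show that treewidth can always be lowered to two, and that the least branching degree is computable in the presence of $\mathsf X$. Our main result is that the least pathwidth is uncomputable, for every non-empty operator set. The question is undecidable for each sufficiently large fixed width, and no approximation factor below two is achievable. The linear-time semantics is essential, because the least pathwidth up to bisimulation is computable.

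### A. Related Work

The closest classical problem is star height. The star height of a regular language is the least cycle rank of an automaton for it [9], and it is computable [12]. Our result says that computability is lost when cycle rank is replaced by pathwidth. Other graph measures studied for automata include planarity [4], genus [3] and bandwidth [5]. For conjunctive regular path queries, equivalence to a union of queries of given treewidth or pathwidth is decidable [11]. We know of no earlier result on minimising the pathwidth of automata or Kripke structures.

Our proof uses two known ideas. The first is to catch errors in a claimed counter machine computation by following a counter or its negative. It comes from energy games and one-counter nets [8], [2]. In particular, Almagor, Boker, Hofman and Totzke [2] proved it undecidable whether some bounded counter range suffices to accept all words. The second is that three branches of equal pathwidth force a larger pathwidth [10].

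In [2] the counter is part of the model. Here the competing automaton is arbitrary, and the new step is to show that small pathwidth forces it to behave like a bounded counter.

### B. Organization of this paper

Section II fixes the notation. Section III treats treewidth and branching degree first and then turns to pathwidth, which takes up most of the paper. Section IV lists open questions.

## II. Preliminaries

### A. Temporal Logic

A *Kripke structure* $\mathcal A$ is a finite directed graph with a root. Its vertices, the *worlds*, each have at least one successor and are labelled by subsets of a finite set of propositions. Structures that we compare have the same propositions. A *run* is an infinite path from the root, and its label sequence is a *trace*. The *branching degree* $\Delta(\mathcal A)$ is the largest number of successors of a world.

For $T\subseteq\{\mathsf X,\mathsf F,\mathsf G,\mathsf U\}$, the fragment $\mathrm{LTL}(T)$ has all Boolean connectives and the temporal operators in $T$, with the usual reflexive semantics. A structure satisfies a formula if all its traces do. Two structures are *$T$-equivalent* if they satisfy the same $\mathrm{LTL}(T)$ formulas.

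Given an eventually constant trace, replace each maximal block of equal labels by one label. We call the resulting finite word a *reduced trace*.

**Lemma 1.** Structures with the same traces are $T$-equivalent, and the converse holds if $\mathsf X\in T$. If $T\neq\emptyset$, then $T$-equivalent structures have the same reduced traces.

*Proof.* The first assertion is immediate. With $\mathsf X$ one can forbid any given finite prefix, and the prefixes determine the traces by König's lemma.

Every other non-empty $T$ defines $\mathsf F$. For a word $v=v_1\cdots v_\ell$ whose adjacent labels differ, put
$$\varphi_v=\mathsf F(v_1\wedge \mathsf F(v_2\wedge\cdots\wedge \mathsf F v_\ell)),$$
reading labels as complete conjunctions of literals. A trace reduces to $v$ exactly if it satisfies $\varphi_v$ and no $\varphi_{v'}$ with $|v'|=\ell+1$. The negation of this condition is a formula that a structure satisfies exactly if $v$ is not one of its reduced traces. ∎

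### B. Treewidth and Pathwidth

A *tree-decomposition* of a graph is a tree of vertex sets, called *bags*. The endpoints of each edge must share a bag, and the bags containing any given vertex must form a non-empty subtree. It is a *path-decomposition* if the tree is a path. The *treewidth* $\mathrm{tw}$ and the *pathwidth* $\mathrm{pw}$ are the least possible size of a largest bag, minus one. Edge directions and loops are ignored. We use the following standard fact about path-decompositions.

**(S)** A connected subgraph that meets two bags meets every bag between them.

We write $\mathrm{tw}_T(\mathcal A)$, $\mathrm{pw}_T(\mathcal A)$ and $\Delta_T(\mathcal A)$ for the least value of the respective parameter among the structures $T$-equivalent to $\mathcal A$.

### C. Automata

*Automata* are finite and nondeterministic. They may have several initial states and $\varepsilon$-transitions. It is convenient to count bag sizes directly, so the *width* of an automaton $N$ is $\mathrm{wd}(N)=\mathrm{pw}(N)+1$. Its *strong width* $\mathrm{swd}(N)$ is the largest width of a strongly connected component.

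For a non-empty regular language $L$, the numbers $\mathrm{wd}(L)$ and $\mathrm{swd}(L)$ are the minima over all automata for $L$. Thus $1\le\mathrm{swd}(L)\le\mathrm{wd}(L)$.

A *$K$-hub automaton* is an $\varepsilon$-free automaton with one state, the *hub*, that is its only initial and only final state. It must have a path-decomposition whose bags all contain the hub and have size at most $K$.

## III. Minimisation Results

### A. Treewidth and branching degree

The results of this subsection adapt classical constructions. The first follows the translation of automata into regular expressions [14].

**Theorem 2.** Every Kripke structure has the same traces as one of treewidth at most two. For every non-empty $T$ there is a structure $\mathcal A$ with $\mathrm{tw}_T(\mathcal A)=2$.

*Proof.* Let the worlds be $1,\dots,n$. We build graphs $G^i_{pq}$ with a source and a target, together with edge-preserving maps into the structure that send these terminals to $p$ and $q$. Every path of positive length from $p$ to $q$ with inner worlds at most $i$ will lift to a path from source to target.

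The graph $G^0_{pq}$ consists of the two terminals, joined by an edge if $q$ is a successor of $p$. For $G^i_{pq}$, take disjoint copies of $G^{i-1}_{pq}$, $G^{i-1}_{pi}$, $G^{i-1}_{ii}$ and $G^{i-1}_{iq}$. Merge

- the sources of the first two copies into the new source,
- the targets of the first and last copies into the new target,
- the other four terminals into one vertex.

These three vertices form a new bag. By induction, each graph has a tree-decomposition with bags of size at most three, one of which contains both terminals.

For the root $p$, merge the sources of all $G^n_{pq}$ into a new root, and label each vertex like its image. All finite paths from $p$ lift, so all runs lift by König's lemma. Delete the vertices from which no infinite path starts. The result has the same traces.

For the second assertion, take a directed triangle with labels $a,b,c$ and an exit from $c$ to a looping world labelled $\#$. With root $a$, its reduced traces are $(abc)^m\#$ for $m\ge1$. Suppose a forest has these reduced traces, and contract its edges between equally labelled worlds. The runs become arbitrarily long walks that never turn back, which a finite forest does not have. ∎

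The next proof uses the state-splitting technique of Adler, Coppersmith and Hassner [1].

**Theorem 3.** If $\mathsf X\in T$, then $\Delta_T$ is computable.

*Proof.* By the subset construction we may assume that distinct successors of a world of $\mathcal A$ have distinct labels, and that all worlds are reachable. We claim that $\Delta_T(\mathcal A)\le\delta$ exactly if there are positive integers $m_q$, one for each world, with
$$m_{\text{root}}=1,\qquad \sum_{q\to q'}m_{q'}\le\delta\, m_q\quad\text{for all }q.$$
Solvability of such a system is decidable.

Let $\mathcal B$ have the same traces and branching degree at most $\delta$. Let $\mu(u)$ count its paths from the root with label sequence $u$. Then $\sum_a\mu(ua)\le\delta\mu(u)$. Taking $m_q$ to be the least $\mu(u)$ over all $u$ leading to $q$ in $\mathcal A$ gives a solution.

Conversely, make $m_q$ copies of each $q$. Distribute all copies of successors of $q$ among the copies of $q$, at most $\delta$ to each. A copy that receives none gets an arbitrary one of them as its successor. By induction, a label sequence leading to $q$ leads to every copy of $q$. No new sequences arise, so the traces are unchanged. ∎

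### B. Pathwidth

Up to bisimulation, pathwidth can be minimised.

**Proposition 4.** The least pathwidth of a structure bisimilar to a given structure is computable.

*Proof.* Being a Kripke structure bisimilar to $\mathcal A$ is expressed by a monadic second-order sentence with one set variable per world of $\mathcal A$. Given such a sentence and $k$, it is decidable whether some finite labelled graph of pathwidth at most $k$ satisfies it [6]. ∎

For every LTL fragment with a temporal operator, it cannot.

**Theorem 5.** There is a constant $k_0$ such that the following holds for every non-empty $T$.

1. For each fixed $k\ge k_0$, it is undecidable whether $\mathrm{pw}_T(\mathcal A)\le k$.
2. For constants $\alpha<2$ and $\alpha'$, no computable function $F$ satisfies $\mathrm{pw}_T(\mathcal A)\le F(\mathcal A)\le\alpha\,\mathrm{pw}_T(\mathcal A)+\alpha'$ for all $\mathcal A$.
3. For each fixed $k\ge k_0$, the size of a smallest $T$-equivalent structure of pathwidth at most $k$, when one exists, has no computable bound in the size of $\mathcal A$.

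We reduce from counter machines. A *two-counter machine* has a finite control graph with an initial state, an accepting state and a rejecting state. The last two have no outgoing edges. Every other state has, for some $\nu\in\{1,2\}$, either one edge $\mathrm{inc}_\nu$ or two edges $\mathrm{zero}_\nu$ and $\mathrm{dec}_\nu$. In the second case the computation takes $\mathrm{zero}_\nu$ exactly if counter $\nu$ is zero.

Minsky's simulation of Turing machines, applied to a recursively inseparable pair of enumerable sets, gives the following.

**Proposition 6** ([15]). There is a two-counter machine $M$ with the following property. Let $\mathrm{Acc}$ and $\mathrm{Rej}$ be the sets of $x\in\mathbb N$ for which $M$, started with counters $(x,0)$, accepts and rejects, respectively. Then no decidable set contains $\mathrm{Rej}$ and is disjoint from $\mathrm{Acc}$.

We fix this machine. Theorem 5 will follow from a gap theorem for automata.

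**Theorem 7.** There is a constant $c$ such that from $x,j\in\mathbb N$ one can compute an automaton for a non-empty language $L_{x,j}$, over an alphabet depending only on $j$, with these properties.

1. If $x\in\mathrm{Rej}$, then $L_{x,j}$ has an $\varepsilon$-free automaton of width at most $j+c$.
2. If $x\in\mathrm{Acc}$, then every automaton for $L_{x,j}$ has width at least $2j+1$.

Hence, for each fixed $k\ge2c$, it is undecidable whether a regular language has an automaton of pathwidth at most $k$. The least pathwidth has no computable approximation within a factor below two. Both statements hold with or without $\varepsilon$-transitions.

The proof alternates two operations on languages. *Branching* always costs one unit of width. *Winding* costs one more unit if $M$ accepts, and is free if $M$ rejects and the width is already at least $c$.

#### 1) Branching

We first show that a width bound is witnessed by single words.

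**Lemma 8.** Let $L$ be non-empty and regular, and let $n\in\mathbb N$. There is a word $g\in L$ such that every automaton $N$ with at most $n$ states and $g\in L(N)\subseteq L$ satisfies $\mathrm{wd}(N)\ge\mathrm{wd}(L)$. The same holds for $\mathrm{swd}$.

*Proof.* Over the alphabet of $L$ there are, up to renaming states, finitely many automata with at most $n$ states. Consider those with $L(N)\subseteq L$ and $\mathrm{wd}(N)<\mathrm{wd}(L)$. Their disjoint union also has width below $\mathrm{wd}(L)$, so it misses some $g\in L$. The argument for $\mathrm{swd}$ is identical. ∎

With six new letters $d_i,u_i$ that serve as brackets, define
$$\mathrm{Br}(L)=(d_1Lu_1\cup d_2Lu_2\cup d_3Lu_3)^*.$$

**Lemma 9.** Let $L$ be non-empty and regular. If $L$ has an $\varepsilon$-free automaton of width at most $K$, then $\mathrm{Br}(L)$ has a $(K+1)$-hub automaton. Moreover, $\mathrm{swd}(\mathrm{Br}(L))\ge\mathrm{wd}(L)+1$.

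*Proof.* For the upper bound, take three copies of the automaton and a new hub, which is added to every bag. The letter $d_i$ leads from the hub to the initial states of copy $i$, and $u_i$ leads back from its final states.

For the lower bound, let $N$ accept $\mathrm{Br}(L)$ with $n$ states. Take $g$ from Lemma 8 for $L$, $n$ and $\mathrm{wd}$. An accepting run on
$$(d_1gu_1\,d_2gu_2\,d_3gu_3)^n$$
contains a closed walk that reads a positive number of full periods. Call a part of this walk between a letter $d_i$ and the next $u_i$ a *visit of type $i$*. Call a part between a closing bracket and the next opening bracket a *link*.

A visit shares no state with a link or with a visit of another type. Otherwise, splicing the run at that state would give an accepted word with mismatched brackets.

The states and transitions of a visit form an automaton, with the first state initial and the last state final. It accepts $g$. It accepts only words of $L$, since each of its accepting paths can replace the visit in the run. So its width is at least $\mathrm{wd}(L)$.

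Take a path-decomposition of the strongly connected component containing the closed walk. For each visit choose a bag holding at least $\mathrm{wd}(L)$ of its states. Let $V$ be a visit whose bag is leftmost. Its cyclic neighbours $V'$ and $V''$ have the other two types. Name them so that the bag of $V'$ is not to the right of the bag of $V''$.

The visits $V,V''$ and their link form a connected subgraph disjoint from $V'$. By (S), it contributes a further state to the bag of $V'$. ∎

#### 2) Walks on a line

Consider an automaton whose states form a ring. If every accepted word has a run that winds around the ring only boundedly far, the ring can be unrolled into a finite line, which is narrower. We now construct a ring, and a set of words on which bounded winding depends on the outcome of $M$.

Write an integer as $12h+r$ with $0\le r\le11$. We call $h$ its *height* and $r$ its *lane*. A walker on $\mathbb Z$ reads the following letters, which form the alphabet $\Sigma$.

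- The letter $s_r$, for $0\le r\le11$, exchanges the positions $p$ and $p+1$ for all $p$ in lane $r$. It fixes the other positions.
- The *test letter* $t_r$, for $0\le r\le10$, acts like $s_r$.
- The marker $\diamond$ fixes every position.
- On the letter $f$, a walker in lanes $1,\dots,5$ may stay where it is. From lane 2 it may instead step to lane 1 at the same height. In all other lanes it has no move.

Each move has length at most one, and only $s_{11}$ changes heights. A *walk* on a word starts at position 1 and makes one move for each letter. Let $\mathrm{Win}$ be the set of words with a walk ending in lane 1. It is regular, because only lanes matter.

For a set $S$ of lanes, let $Sv$ be the set of lanes reachable from $S$ on the word $v$. Put $Y(v)=\{r: 1\in\{r\}v\}$. All letters except $f$ permute the lanes, so
$$|\{1\}v|\le5\quad\text{and}\quad|Y(v)|\le5\qquad\text{for all }v\in\Sigma^*.\tag{1}$$

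Fix the following words.

- For a permutation $\gamma$ of the lanes, $[\gamma]$ is a word over $s_0,\dots,s_{10}$ that performs $\gamma$. It preserves heights.
- For $r\ne r'$, the word $\mathrm{up}(r,r')$ fixes all lanes. It raises the height by one in lane $r$, lowers it by one in lane $r'$, and preserves it elsewhere. We take $\mathrm{up}(11,0)=s_{11}[(0\ 11)]$ and obtain the others by conjugation with words $[\gamma]$.
- For distinct $r,r'\in\{1,\dots,5\}$, let $\mathrm{opt}(r,r')=[\gamma]f[\gamma^{-1}]$. Here $\gamma$ permutes $\{1,\dots,5\}$ and sends $r,r'$ to $2,1$. This word lets a walker in lanes $1,\dots,5$ stay, or change from lane $r$ to lane $r'$ at the same height.

Encode the instructions of $M$ by
$$\begin{aligned}
\mathrm{inc}_\nu&\mapsto\mathrm{up}(2\nu,2\nu+1),\\
\mathrm{dec}_\nu&\mapsto\mathrm{up}(2\nu+1,2\nu)\,\mathrm{opt}(2\nu,1),\\
\mathrm{zero}_\nu&\mapsto\mathrm{opt}(2\nu+1,1).
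\end{aligned}$$

**Definition (Clean words).** An *$x$-block* is the concatenation of

1. the prefix $\diamond\,\mathrm{opt}(1,2)\,\mathrm{opt}(1,3)\,\mathrm{opt}(1,4)\,\mathrm{opt}(1,5)\,\mathrm{up}(2,3)^x$,
2. the code of any path in the control graph from the initial to the accepting state,
3. the suffix $[(2\ 6)(3\ 7)(4\ 8)(5\ 9)]\,f\,\mathrm{up}(1,2)$.

The path need not respect the counter values. The language $\mathrm{Clean}_x$ consists of all concatenations of $x$-blocks, with words of test letters that act as the identity inserted anywhere.

**Lemma 10.**

1. $\mathrm{Clean}_x$ is effectively regular and contained in $\mathrm{Win}$. There is a constant $c\ge2$, independent of $x$, such that $\mathrm{Win}\setminus\mathrm{Clean}_x$ has a deterministic automaton of width at most $c$.
2. If $x\in\mathrm{Rej}$, there is a $B$ such that every word of $\mathrm{Clean}_x$ has a walk within $[-B,B]$ ending in lane 1.
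3. If $x\in\mathrm{Acc}$, there is an $x$-block $\beta$ such that, for every $m$, all walks on $\beta^m$ end at height at least $m$.

*Proof.* Along the control path of a block, define the counter values by starting from $(x,0)$ and applying the increments and decrements in $\mathbb Z$.

A walker that enters the block in lane 1 at height $h$ either stays in that lane or chooses one of the lanes $2,\dots,5$. In lane $2\nu$ its height is $h$ plus the value of counter $\nu$. In lane $2\nu+1$ it is $h$ minus that value. To survive the suffix, it must have returned to lane 1. So it leaves in lane 1 at height $h+1+e$, where the possible values of $e$ are

- zero,
- the value of counter $\nu$ just after some $\mathrm{dec}_\nu$,
- minus the value of counter $\nu$ at some $\mathrm{zero}_\nu$.

*Part 1.* The choice $e=0$ shows the inclusion. A deterministic automaton for concatenations of blocks consists of a path reading the prefix, a fixed automaton for the rest of a block, a sink, and $\diamond$-transitions back to the second state of the path. Deleting a bounded number of states leaves a path, so its width is bounded.

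Let test letters be loops in this automaton. Form the product with two deterministic automata that do not depend on $x$. One checks that every maximal factor of test letters acts as the identity, and the other recognises $\mathrm{Win}$. This multiplies the width by at most a constant. Suitable final states give $\mathrm{Clean}_x$ or $\mathrm{Win}\setminus\mathrm{Clean}_x$.

*Part 2.* Suppose $M$ rejects after $m$ steps, and put $D=x+m$. The control path of every block departs from the true computation within $m$ steps. At its first departure it takes $\mathrm{dec}_\nu$ at value zero or $\mathrm{zero}_\nu$ at a positive value. This offers a choice $e\in[-D,-1]$, and until then all counter values have absolute value at most $D$.

The walker takes this choice if it enters the block at height 1. Otherwise it takes $e=0$ by staying in lane 1. Its heights between blocks then lie in $[-D,1]$, and within a block they differ from the entry height by at most $D+1$. Inserted test words preserve heights and return the walker to its position.

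*Part 3.* Let $\beta$ encode the accepting computation. Then every choice has $e\ge0$. ∎

#### 3) Winding

Let $L\subseteq\Gamma^*$ be non-empty and regular, and use a copy of $\Sigma$ disjoint from $\Gamma$. Every word over $\Gamma\cup\Sigma$ has a unique form
$$g_0\,b_1\,g_1\cdots b_\ell\,g_\ell\qquad(g_i\in\Gamma^*,\ b_i\in\Sigma).$$
We call $b_1\cdots b_\ell$ its *steering word*.

**Definition (Winding).** The word belongs to $\mathrm{Wind}_x(L)$ if either

- its steering word is in $\mathrm{Clean}_x$ and all $g_i$ are in $L$, or
- its steering word is in $\mathrm{Win}\setminus\mathrm{Clean}_x$.

This language is non-empty and effectively regular.

**Lemma 11.** If $x\in\mathrm{Rej}$ and $L$ has a $K$-hub automaton, then $\mathrm{Wind}_x(L)$ has an $\varepsilon$-free automaton of width at most $\max(K,c)$.

*Proof.* Take $B$ from Lemma 10 and one copy of the hub automaton for each position in $[-B,B]$. Connect the hubs according to the moves of the walker. The hub at position 1 is initial, and the hubs in lane 1 are final.

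Concatenate the decompositions of the copies in order, placing a bag with the two hubs between neighbouring copies. Moves have length at most one, so this gives width at most $\max(K,2)$.

The automaton accepts only words of $\mathrm{Wind}_x(L)$, and it accepts all of those with a clean steering word. For the others, add a disjoint copy of the automaton for $\mathrm{Win}\setminus\mathrm{Clean}_x$, with loops for all letters of $\Gamma$. ∎

For the lower bound we must consider automata that bear no visible relation to the walker. The next lemma will let us assign a single lane to certain parts of such an automaton.

**Lemma 12.** Let $P$ be a non-empty family of sets of at most five lanes. Suppose that all its members meet a set $Y$ of at most five lanes. Suppose also that, for any two disjoint transpositions $\sigma,\tau$, one of $\sigma,\tau,\sigma\tau$ maps $P$ to itself. Then $\bigcap P=\{z\}$ for a lane $z$, and every permutation fixing $z$ maps $P$ to itself.

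*Proof.* Let $H$ be the stabiliser of $P$. Write $a\sim b$ if $a=b$ or $(a\ b)\in H$. This is an equivalence relation. Fix $S\in P$, and note that $|S\cup Y|\le9$.

Suppose $p,q\notin S\cup Y$ and $p\not\sim q$. Let $S'\in P$ avoid $p$ and $q$. Choose $a\in S'\cap Y$ and $b\notin S'\cup Y\cup\{p,q\}$; the latter set has at most eleven elements. One of $(a\ b)$ and $(a\ b)(p\ q)$ is in $H$. Hence replacing $a$ by $b$ in $S'$ gives a member of $P$ that avoids $p,q$ and has fewer elements in $Y$. Starting from $S$, we eventually obtain a member disjoint from $Y$, a contradiction. So all lanes outside $S\cup Y$ lie in one class $E$, and $|E|\ge3$.

Suppose two distinct lanes $a,a'$ lie outside $E$. Take distinct $b,b',b''\in E$. By hypothesis, $H$ contains $(a\ b)(a'\ b')$ and $(a\ b'')(a'\ b')$. Their product is a 3-cycle on $\{a,b,b''\}$. Together with $(b\ b'')$ it generates $(a\ b)$, contradicting $a\notin E$.

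Thus there is a lane $z$ such that $H$ contains all permutations fixing $z$. A member of $P$ avoiding $z$ could be moved into the at least six lanes outside $Y\cup\{z\}$. So every member contains $z$. The other elements of a member can be moved away from any given lane, which gives $\bigcap P=\{z\}$. ∎

**Lemma 13.** If $x\in\mathrm{Acc}$, then $\mathrm{wd}(\mathrm{Wind}_x(L))\ge\mathrm{swd}(L)+1$.

*Proof.* Put $K=\mathrm{swd}(L)$. Suppose an automaton $N$ with $n$ states accepts $\mathrm{Wind}_x(L)$ and has a path-decomposition with bags of size at most $K$.

Take $g\in L$ from Lemma 8 for $n$ and $\mathrm{swd}$. Take $\beta$ from Lemma 10 and write $\beta^{n+1}=a_1\cdots a_\ell$. We will construct a walk on this word that ends at height at most $n$, contradicting Lemma 10.

Let $\langle\gamma\rangle$ be the word $[\gamma]$ written in test letters. Define
$$\theta=\prod_\gamma\ \langle\gamma\rangle\,(t_0t_2)^{2n}\,\langle\gamma^{-1}\rangle,$$
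where $\gamma$ ranges over all permutations of the lanes, in any order. This word acts as the identity, so
$$\theta^n a_1\theta^n a_2\cdots a_\ell\,\theta^n$$
is clean. Insert $g$ before, between and after its letters, and fix an accepting run $\rho$ of $N$ on the result. The $\Sigma$-transitions cut $\rho$ into *segments*, each of which reads $g$.

Delete the $\Sigma$-transitions from $N$ and consider the strongly connected components of what remains. Call such a component a *station* if it contains an entire bag of size $K$. Choose one such bag for each station. Stations are disjoint, so there are at most $n$ of them, and their bags order them linearly.

**Claim 1.** Every segment meets a station. After a visit to a station, the next station that $\rho$ meets is the same one or a neighbour in the linear order.

*Proof of claim.* Regard a segment as an automaton, as in Lemma 9. Replacing the segment by another of its accepting paths leaves the steering word clean. So this automaton accepts $g$ and only words of $L$. It therefore has a strongly connected component of width at least $K$. Some bag holds $K$ states of that component and has room for no others. Hence the component lies in a station.

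Now consider a path joining two stations that lie on opposite sides of a third. Together with the two stations it forms a connected subgraph. By (S), this subgraph meets the chosen bag of the third station, so the path meets that station. ∎

Record the station at every moment when $\rho$ is in one. We call this sequence the *itinerary*, and a pair of consecutive entries a *step*. By Claim 1, each step stays in place or moves to a neighbour, and it reads at most one letter of $\Sigma$.

For a station $C$ in the itinerary, define
$$P(C)=\bigl\{\{1\}v : v\text{ is the steering word of a path from an initial state to }C\bigr\},$$
and put $Z(C)=\bigcap P(C)$. One can move freely within a station without reading letters of $\Sigma$. So if a path from $C$ to $C'$ has steering word $v$, then
$$P(C)v\subseteq P(C'),\tag{2}$$
where $Pv=\{Sv:S\in P\}$.

Let $v$ be the steering word of the rest of $\rho$ after a visit to $C$. Every word accepted by $N$ has its steering word in $\mathrm{Win}$, so each member of $P(C)$ meets $Y(v)$. By (1), $P(C)$ satisfies the size and intersection hypotheses of Lemma 12.

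**Claim 2.** For $i=0,\dots,\ell$, the run visits a station $C_i$ after a whole number of periods of the $i$-th factor $\theta^n$, with the following property. The set $Z(C_i)$ is a singleton $\{z_i\}$, and $P(C_i)$ is invariant under all permutations fixing $z_i$.

*Proof of claim.* The $n+1$ segments at the period boundaries each meet a station, so two of them meet the same station $C$. The steering word between these two visits is a positive power of $\theta$ and acts as the identity. Suppose $C'$ is visited in between, after a prefix $v$ of that word. Applying (2) from $C$ to $C'$ and from $C'$ back to $C$ gives
$$P(C')=P(C)v.$$

Fix $\gamma$ and put $Q=P(C)\gamma$. During the corresponding factor $(t_0t_2)^{2n}$, the families cycle through
$$Q,\quad Qt_0,\quad Qt_0t_2,\quad Qt_2.$$
Suppose these four are distinct. In the line of visited stations, contract each maximal interval of stations with equal families. Each of the $4n$ letters moves the itinerary to a neighbouring interval, and no other step leaves an interval. The itinerary never turns back, because families two letters apart differ. This requires $4n+1$ intervals, which is too many.

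So two of the four families coincide, and one of $(0\ 1)$, $(2\ 3)$, $(0\ 1)(2\ 3)$ fixes $Q$. As $\gamma$ was arbitrary, $P(C)$ satisfies the last hypothesis of Lemma 12. Take $C_i=C$. ∎

**Claim 3.** The lanes $z_0,\dots,z_\ell$ are those of a walk on $a_1\cdots a_\ell$. If $a_i\ne f$, the step $(C,C')$ that reads $a_i$ has $Z(C)=\{z_{i-1}\}$ and $Z(C')=\{z_i\}$.

*Proof of claim.* We have $\{1\}\in P(C_0)$, so $z_0=1$. Let $(C,C')$ be the step reading $a_i$. The steering words from the chosen visit of $C_{i-1}$ to $C$, and from $C'$ to the chosen visit of $C_i$, are powers of $\theta$. By (2),
$$P(C_{i-1})\subseteq P(C),\qquad P(C)a_i\subseteq P(C')\subseteq P(C_i).$$

If $a_i\ne f$, then $a_i$ permutes the lanes. Taking intersections gives
$$\{z_i\}\subseteq Z(C')\subseteq Z(C)a_i\subseteq\{z_{i-1}\}a_i.$$
Both ends are singletons, so equality holds throughout.

If $a_i=f$, use Claim 2 to choose $S\in P(C_{i-1})$ whose elements other than $z_{i-1}$ lie outside $\{1,\dots,5\}$. Then $\{z_{i-1}\}f=Sf$ belongs to $P(C_i)$ and hence contains $z_i$. ∎

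**Claim 4.** The walk of Claim 3 ends at height at most $n$.

*Proof of claim.* Give a step $(C,C')$ the weight
$$\begin{cases}
+1&\text{if }Z(C)=\{11\}\text{ and }Z(C')=\{0\},\\
-1&\text{if }Z(C)=\{0\}\text{ and }Z(C')=\{11\},\\
0&\text{otherwise.}
\end{cases}$$
The itinerary moves on a line of at most $n$ stations. Its crossings between two given neighbours alternate in direction and have opposite weights. So the total weight is at most $n$.

A step reading $f$ has weight zero, since (2) gives $Z(C')\subseteq\{1,\dots,5\}$. Next consider a step whose steering word $v$ is empty or a letter other than $f$ and $s_{11}$. Then $Z(C')\subseteq Z(C)v$, and $v$ maps neither 11 to 0 nor 0 to 11. So this step also has weight zero.

The remaining steps read some $a_i=s_{11}$. By Claim 3, the weight of such a step is exactly the change in height of the walk at $a_i$. No other letter changes heights, so the final height equals the total weight. ∎

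By Lemma 10, every walk on $\beta^{n+1}$ ends at height at least $n+1$. This contradiction proves the lemma. ∎

#### 4) Completing the reduction

*Proof of Theorem 7.* Define
$$L_{x,0}=\{\varepsilon\},\qquad L_{x,j+1}=\mathrm{Br}(\mathrm{Wind}_x(L_{x,j})),$$
with new letters in each round. Let $c$ be the constant of Lemma 10.

If $x\in\mathrm{Rej}$, Lemmas 11 and 9 show by induction that $L_{x,j}$ has a $(j+c)$-hub automaton. If $x\in\mathrm{Acc}$, Lemmas 13 and 9 give $\mathrm{swd}(L_{x,j+1})\ge\mathrm{swd}(L_{x,j})+2$. Hence $\mathrm{wd}(L_{x,j})\ge2j+1$.

For $k\ge2c$, take $j=k+1-c$. The least pathwidth is then at most $k$ for $x\in\mathrm{Rej}$ and at least $2j>k$ for $x\in\mathrm{Acc}$. A decision procedure would contradict Proposition 6. So would an approximation within a factor below two, applied with a large fixed $j$. ∎

*Proof of Theorem 5.* Let $N$ be an $\varepsilon$-free automaton for a non-empty language over a non-empty alphabet $\Gamma$. Delete all states that lie on no accepting run. Add an isolated initial, non-final state with a loop for every letter.

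Define a Kripke structure $\mathcal K(N)$ with labels in $\Gamma\cup\{\triangleright,\bullet,\#\}$, each represented by a proposition of its own.

- Each state becomes a world labelled $\bullet$.
- Each $a$-transition is subdivided by a world labelled $a$.
- A root labelled $\triangleright$ points to the initial states.
- The final states point to a looping world labelled $\#$.

Its traces are all infinite words $\triangleright\bullet a_1\bullet a_2\cdots$ with $a_i\in\Gamma$, together with the words
$$\triangleright\bullet a_1\bullet\cdots a_\ell\bullet\#^\omega\qquad(a_1\cdots a_\ell\in L(N)).$$
So they depend only on $\Gamma$ and $L(N)$.

To decompose $\mathcal K(N)$, add the root and the $\#$-world to every bag of a decomposition of the automaton. For each transition, duplicate one of these bags that holds its endpoints and add the subdividing world. This gives $\mathrm{pw}(\mathcal K(N))\le\mathrm{wd}(N)+2$.

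Conversely, let $\mathcal B$ have the same reduced traces as $\mathcal K(N)$. We turn its graph into an automaton. The root is initial. A world is final if an infinite path with all labels $\#$ starts there. An edge reads $a\in\Gamma$ if its head has label $a$ and its tail does not, and it reads $\varepsilon$ otherwise. This automaton accepts exactly the projections to $\Gamma$ of the reduced traces that end in $\#$. These form $L(N)$, so $\mathrm{pw}(\mathcal B)\ge\mathrm{wd}(L(N))-1$.

For $j\ge1$, compute an $\varepsilon$-free automaton $N$ for $L_{x,j}$ and put $\mathcal A_{x,j}=\mathcal K(N)$. With $d=c+2$, Theorem 7 gives the following.

- If $x\in\mathrm{Rej}$, some structure with the same traces as $\mathcal A_{x,j}$ has pathwidth at most $j+d$.
- If $x\in\mathrm{Acc}$, every structure with the same reduced traces as $\mathcal A_{x,j}$ has pathwidth at least $2j$.

By Lemma 1, $\mathrm{pw}_T(\mathcal A_{x,j})$ is at most $j+d$ in the first case and at least $2j$ in the second.

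Put $k_0=2d+1$. For $k\ge k_0$ and $j=k-d$ we have $2j>k$, so Proposition 6 gives the first assertion. For the second, fix $j$ with $\alpha(j+d)+\alpha'<2j$. The test $F(\mathcal A_{x,j})<2j$ would then separate $\mathrm{Rej}$ from $\mathrm{Acc}$.

For the third assertion, again let $j=k-d$, and suppose a computable size bound exists. Search all structures within that bound for one of pathwidth at most $k$ with the same reduced traces as $\mathcal A_{x,j}$. This is effective, since the reduced traces of a structure form an effectively regular language. The search succeeds for $x\in\mathrm{Rej}$ and fails for $x\in\mathrm{Acc}$, contradicting Proposition 6. ∎

| Parameter | Equivalence | Least value | Result |
|---|---|---|---|
| treewidth | $\mathrm{LTL}(T)$, $T\ne\emptyset$ | at most 2, and this is tight | Theorem 2 |
| branching degree | $\mathrm{LTL}(T)$, $\mathsf X\in T$ | computable | Theorem 3 |
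| pathwidth | bisimulation | computable | Proposition 4 |
| pathwidth | $\mathrm{LTL}(T)$, $T\ne\emptyset$ | not computable within a factor below 2 | Theorem 5 |
| pathwidth of automata | same language | not computable within a factor below 2 | Theorem 7 |

*Table 1. Minimising structural parameters up to equivalence.*

## IV. Conclusion

Treewidth and pathwidth of the Kripke structure behave alike in the hardness results of [13], but they come apart once equivalent structures are identified. Treewidth two is no restriction on the behaviour of a system. Bounded pathwidth is a restriction, and for large bounds no algorithm recognises the behaviours that meet it.

The constant $k_0$ depends on the machine $M$, and we have not tried to make it small. It remains open whether the problem is decidable for pathwidth one or two. It is also open whether the least pathwidth can be computably approximated within any constant factor.
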